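\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dkl}[2]{D_{\rm kl}(#1\,\|\,#2)}

\title{The reach of distance-based Fano inequalities:\\
a sharp factor of four in Gaussian estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Fano's method loses when its prior is chosen optimally, in the Gaussian location model with squared Euclidean loss. On every star-shaped parameter set, the best bound based on the mutual information between parameter and data is at least one quarter of the minimax risk. The distance-based Fano inequality of Duchi and Wainwright is informative nearly up to the same squared radius when the risk is large relative to the noise variance. The constant is sharp. For $s$-sparse vectors in $\R^d$, as $s\to\infty$ and $d/s\to\infty$, no prior gives more than one quarter, and replacing the mutual information in their inequality by another $f$-divergence does not help. We also find the exact fraction for sparse $\ell_q$-balls with $0<q<2$.
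\end{abstract}

\section{Introduction}

Fano's method yields the correct minimax rate in a wide range of estimation problems~\cite{IH,Birge,YB}. Exact constants, such as those for sparse normal means~\cite{DJHS,DJ}, are usually obtained by other arguments. A given application of the method might lose a constant through a poor choice of prior, a crude bound on the information, or the passage from estimation to testing. This note asks what loss remains when all three are removed.

The passage to testing was removed by Duchi and Wainwright~\cite{DW}. For a random vector $V$ in $\R^d$ with law $\pi$, define the small-ball probability
\[
p_t(\pi):=\sup_{a\in\R^d}\P(\|V-a\|\le t),
\]
where $\|\cdot\|$ is the Euclidean norm. Their inequality reads as follows.

\begin{lemma}[Distance-based Fano]\label{lem:fano}
If $p_t(\pi)<1$, then every estimator $\widehat V$ computed from an observation $X$ satisfies
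\begin{equation}\label{eq:fano}
\P(\|\widehat V-V\|>t)\ \ge\ 1-\frac{I(V;X)+\log 2}{\log(1/p_t(\pi))}.
\end{equation}
\end{lemma}

\noindent
In~\cite{DW} the prior is uniform, so that $1/p_t$ is a ratio of cardinalities or of volumes. The form above, for general priors and unrestricted estimators, can be found in~\cite{CGZ}. It contains the classical packing bound and the minimax bound of~\cite[Corollary 2]{DW}. Later work replaces the mutual information by other divergences~\cite{CGZ,XR,EVG,Esposito}.

One application in~\cite{DW} is the lower bound $c\,s\log(d/s)$ for estimating an $s$-sparse mean in unit Gaussian noise. The true asymptotic constant is $2$. We show that, as $s$ and $d/s$ grow, Lemma~\ref{lem:fano} and Markov's inequality give at best $c=1/8$, whatever the prior. No sharper inequality in terms of $I(V;X)$ gives more than $c=1/2$, and neither does a change of divergence. We also show that this example is the worst possible: on every star-shaped set, mutual information certifies at least a quarter of the risk. Section~\ref{sec:main} states these results, and Section~\ref{sec:cons} applies them to the sparse and regression problems of~\cite{DW}.

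\section{Two results on optimized Fano bounds}\label{sec:main}

Proposition~\ref{prop:general} below is a guarantee for general parameter sets, and Proposition~\ref{prop:sparse} shows that it cannot be improved. We first say which bounds are being optimized.

We observe $X=\theta+Z$, where $Z$ is standard Gaussian and $\theta$ lies in a non-empty Borel set $\Theta\subset\R^d$. Samples of any size and variance reduce to this case by scaling. Let $P_\theta$ be the law of $X$. For $u>0$, define
\[
\M_u(\Theta):=\inf_{\widehat\theta}\sup_{\theta\in\Theta}
\E\|\widehat\theta(\sqrt u\,\theta+Z)-\theta\|^2 .
\]
The risk of interest is $\M:=\M_1$. The set $\Theta$ is \emph{star-shaped} if, after a translation, $c\Theta\subset\Theta$ for all $c\in[0,1]$. Convex sets and cones are examples. For a star-shaped set,
\begin{equation}\label{eq:star}
u\,\M_u(\Theta)=\M(\sqrt u\,\Theta)\quad\text{is non-decreasing in }u.
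\end{equation}

A \emph{prior} is a probability measure on $\Theta$ with finite second moment. Given a prior $\pi$, we take $V\sim\pi$ and $X=V+Z$, and write $I(\pi)=I(V;X)$. We study three quantities. The first is the best bound that Lemma~\ref{lem:fano} can give:
\[
\F(t):=\sup_\pi\left[1-\frac{I(\pi)+\log2}{\log(1/p_t(\pi))}\right]_+ ,
\]
where the bracket is zero if $p_t(\pi)=1$. The second is the optimized rate-distortion bound (see~\cite[Chapter 30]{PW}):
\[
\D(\Theta):=\sup_\pi\ \inf\big\{\E\|U-V\|^2:\ I(V;U)\le I(\pi)\big\}.
\]
Data processing gives $\D\le\M$. Any risk bound that holds for all channels and depends only on $\pi$ and $I(V;X)$ is at most $\D$. This includes the result of integrating~\eqref{eq:fano} over the radius with a fixed prior.

The third quantity is the Neyman--Pearson form of Lemma~\ref{lem:fano} (see~\cite{Esposito}):
\[
\N(t):=\sup_{\pi,Q}\ \inf\Big\{1-\E\phi(V,X):\ 0\le\phi\le1,\ \iint\phi\,d\pi\,dQ\le p_t(\pi)\Big\},
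\]
where $Q$ ranges over probability measures on $\R^d$. The function $\phi(v,x)=\one\{\|\widehat\theta(x)-v\|\le t\}$ is feasible for every estimator, so $\N(t)$ is a lower bound on the minimax tail probability. It dominates every bound that follows from $p_t(\pi)$ and data processing for an $f$-divergence between $P_{V,X}$ and $\pi\times Q$. In particular, $\F(t)\le\N(t)$. Both functions are non-increasing in $t$.

We will use four standard facts.

\begin{lemma}\label{lem:facts}
For a prior $\pi$, let $i(u)=I(V;\sqrt uV+Z)$, and let $m(u)$ be the Bayes risk for estimating $V$ from $\sqrt uV+Z$.
\begin{enumerate}
\item[(i)] The function $m$ is non-increasing, and $i(u)=\frac12\int_0^u m(x)\,dx$. Moreover $m(u)\le\M_u$, and the supremum of $m(u)$ over finitely supported priors equals $\M_u$.
\item[(ii)] Every random vector $U$ satisfies $i(u)\le I(V;U)+\frac u2\E\|V-U\|^2$.
\item[(iii)] $I(\pi)\ge-\E\log\int e^{-\|V-w\|^2/8}\,\pi(dw)$.
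\item[(iv)] For every measurable $c:\Theta\times\Theta\to[0,\infty)$, there is a $\Theta$-valued $W$ such that
\[
I(V;W)+\E c(V,W)\le-\E\log\int e^{-c(V,w)}\,\pi(dw).
\]
\end{enumerate}
\end{lemma}

\noindent
Part (i) is the I-MMSE formula~\cite{GSV} together with the minimax theorem~\cite[Appendix A]{Johnstone}. Part (iii) is due to Haussler and Opper~\cite{HO}. For (ii), take $Z$ independent of $(U,V)$ and put $Y=\sqrt uV+Z$. Then $I(V;Y)\le I(V;U)+I(V;Y\mid U)$, and the last term is at most $\E\dkl{P_{\sqrt uV}}{P_{\sqrt uU}}$; compare~\cite{YB,JV}. For (iv), draw $W$ given $V=v$ from the law proportional to $e^{-c(v,w)}\pi(dw)$, and bound $I(V;W)$ by the average divergence of this law from $\pi$.

\subsection{General parameter sets}

Our first result compares Fano bounds with the minimax risk at a larger sample size.

\begin{proposition}\label{prop:general}
Let $u>1$.
\begin{enumerate}
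\item[(a)] For every $\Theta$, we have $\D(\Theta)\ge(1-1/u)\,\M_u(\Theta)$.
\item[(b)] For $0<\epsilon<1-1/u$, there is a constant $C$ depending only on $(u,\epsilon)$ with the following property. If $\Theta$ is star-shaped and $\M_u\ge C$, then at the radius given by $t^2=(1-1/u-\epsilon)\M_u$,
\[
\F(t)\ge\frac{\epsilon^2}{17}\qquad\text{and}\qquad \N(t)\ge1-\frac{C}{\M_u}.
\]
\end{enumerate}
Finitely supported priors suffice for all of these bounds.
\end{proposition}

Taking $u=2$ and using $\M_2\ge\M/2$, which follows from~\eqref{eq:star}, gives a comparison at a single sample size.

\begin{corollary}\label{cor:four}
Every star-shaped set satisfies
\begin{equation}\label{eq:four}
\tfrac14\,\M(\Theta)\le\D(\Theta)\le\M(\Theta).
\end{equation}
Along any sequence of star-shaped sets with $\M\to\infty$, if $t^2=\tau\M$ for a fixed $\tau\in(0,1/4)$, then $\liminf\F(t)>0$ and $\N(t)\to1$.
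\end{corollary}

It is known that Fano's method is tight up to a universal constant in this model. Building on the local entropy theory of Le Cam and Birg\'e~\cite{Birge}, Neykov~\cite{Neykov} proves this for convex sets, and Prasadan and Neykov~\cite{PN} for star-shaped sets; see also~\cite{PZ}. Those arguments construct estimators from packings and do not identify the best constant. Ours compares mutual informations at two noise levels.

We prove part (a) here. Part (b) is proved in Appendix~\ref{app:general}.

\begin{proof}[Proof of Proposition~\ref{prop:general}(a)]
Fix a finitely supported prior, and suppose that $I(V;U)\le i(1)$. By parts (i) and (ii) of Lemma~\ref{lem:facts},
\[
\frac u2\,\E\|V-U\|^2\ \ge\ i(u)-i(1)\ =\ \frac12\int_1^u m(x)\,dx\ \ge\ \frac{u-1}{2}\,m(u).
\]
Take the infimum over $U$ and then the supremum over priors.
\end{proof}

\subsection{Sparse parameter sets}

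Fix $q\in[0,2)$. For integers $1\le s<d$, set
\[
L=\log(d/s),\qquad \mu=\sqrt{2L},\qquad R=s\mu^2=2s\log(d/s),
\]
and consider the star-shaped set
\[
\Theta_q:=\Big\{\theta\in\R^d:\ \sum_{j=1}^d|\theta_j/\mu|^q\le s\Big\}.
\]
With the convention $0^0=0$, the set $\Theta_0$ consists of all $s$-sparse vectors. \emph{All limits involving $\Theta_q$ are taken as $s\to\infty$ and $d/s\to\infty$, with $q$ fixed.} Define
\[
\alpha=1-\frac q2,\qquad
\kappa=\max_{0\le y\le1}y^\alpha(1-y)=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}} .
\]
Thus $\kappa=1/4$ for $q=0$, and $\kappa=2/(3\sqrt3)$ for $q=1$.

The minimax risks are known. In unit noise, the risk over $\Theta_0$ is $(1+o(1))R$~\cite{DJHS,Johnstone}. Over an $\ell_q$-ball of radius $r$ with $0<q<2$, it is $(1+o(1))\,r^q(2\log(d/r^q))^{\alpha}$ whenever $r^q/d\to0$ and $\log(d/r^q)/r^2\to0$~\cite{DJ}. Hence, for each fixed $u>0$,
\begin{equation}\label{eq:DJ}
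\M_u(\Theta_q)=(1+o(1))\,u^{-\alpha}R .
\end{equation}
Our second result evaluates all three optimized bounds on these sets.

\begin{proposition}\label{prop:sparse}
Let $\Theta=\Theta_q$ and $t^2=\tau R$, with $\tau>0$ fixed. As $s\to\infty$ and $d/s\to\infty$:
\begin{enumerate}
\item[(a)] $\F(t)\to\big[1-(\tau/\kappa)^{1/\alpha}\big]_+$;
\item[(b)] $\D(\Theta_q)/R\to\kappa$;
\item[(c)] $\N(t)\to1$ if $\tau<\kappa$, and $\N(t)\to0$ if $\tau>\kappa$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:sparse}.

The case $q=0$ shows that the constant $1/4$ is optimal in every assertion of Corollary~\ref{cor:four}. More generally, $\Theta_q$ gives asymptotic equality in Proposition~\ref{prop:general}(a) at $u=1+1/\alpha$. The factor $1-1/u$ is therefore optimal for every $u\ge2$.

The prior used in~\cite{DW} shows where the constant comes from. It has $s$ randomly placed spikes, say of squared height $2aL$ with $a<1$. The observation carries about $aL$ nats per spike, which is too little to locate any of them. Another channel could spend the same total on naming a fraction $a$ of the locations, at $L$ nats each. Its error would be about $a(1-a)R\le R/4$.

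The substance of Proposition~\ref{prop:sparse} is that no other prior does better. This includes priors on codes, priors with many amplitudes, and widely spread priors, for which the usual variance bound on $I(\pi)$ is far from tight. The proof uses a lower bound on the information that holds for all priors. It conditions on the noise in the large coordinates of the signal, in the spirit of conditional second moment arguments such as~\cite{RXZ}.

The proposition concerns bounds applied to the whole vector $V$. It does not restrict arguments that split the loss into blocks and treat each block separately, or that replace $V$ by an auxiliary variable. The classical proofs of~\eqref{eq:DJ} are of the first kind.

\section{Consequences for minimax lower bounds}\label{sec:cons}

We now return to the examples of~\cite{DW}.

\subsection{Consequences of Proposition~\ref{prop:general} for regression}

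Consider the model $Y=A\theta+Z$ with a fixed design $A$. If $\Theta$ is star-shaped, so is $A\Theta$. Thus~\eqref{eq:four} holds for the prediction loss $\|A(\widehat\theta-\theta)\|^2$, with no condition on the design. Sparse regression is one instance.

The loss $\|\widehat\theta-\theta\|^2$ of~\cite[Corollary 6]{DW} behaves differently. Let $\Theta=\R^d$, let $A$ have full column rank, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $(A^\top A)^{-1}$. The minimax risk is $\sum_j\lambda_j$, and the bound stated in~\cite{DW} is $d\lambda_d/12$ for $d\ge9$. Define $\D_A$ in the same way as $\D$, with $I(V;Y)$ in place of $I(\pi)$.

\begin{corollary}\label{cor:reg}
With $B=\max_j j\lambda_j$, we have $B\le\D_A\le116B$. Consequently, the supremum over full-rank designs of the ratio of the minimax risk to $\D_A$ is of order $\log d$, for $d\ge2$.
\end{corollary}

So the constant factor in~\eqref{eq:four} depends on the loss matching the geometry of the noise.

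\begin{proof}
Rotate so that $A^\top A$ is diagonal. For the lower bound, let $V_1,\dots,V_k$ be independent centered Gaussians with variances $b\lambda_1,\dots,b\lambda_k$, and let the other coordinates vanish. Then $I(V;Y)=\frac k2\log(1+b)$. By the maximum entropy property of the Gaussian, any $U$ with $I(V;U)\le I(V;Y)$ has mean squared error at least $k\lambda_k b/(1+b)$. Let $b\to\infty$.

For the upper bound, fix any prior. Apply Lemma~\ref{lem:facts}(iii) to $AV$, and then apply Lemma~\ref{lem:facts}(iv). Since $1/\lambda_j\ge j/B$, we obtain $W$ such that
\[
I(V;W)+\rho\le I(V;Y),\qquad\text{where }\ \sigma_j^2=\E(V_j-W_j)^2\ \text{ and }\ \rho=\frac1{8B}\sum_j j\sigma_j^2 .
\]
If $\rho<1$, then $U=W$ has error at most $8B$. Otherwise put $k=\min\{\lfloor\rho\rfloor,d\}$ and $\ell=108B/\rho$. For $j\le k$, let $U_j$ be $V_j$ plus independent Gaussian noise of variance $\ell$. For $j>k$, let $U_j=W_j$. The error is at most $k\ell+8B\le116B$. By the bound $\log(1+y)\le3y^{1/3}$ and H\"older's inequality,
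\[
I(V;U\mid W)\le\frac12\sum_{j\le k}\log\Big(1+\frac{\sigma_j^2}{\ell}\Big)
\le\frac32\Big(\frac{8B\rho}{\ell}\Big)^{1/3}\Big(\sum_{j\le k}j^{-1/2}\Big)^{2/3}
\le\frac32\Big(\frac{32B\rho^2}{\ell}\Big)^{1/3}=\rho .
\]
Hence $I(V;U)\le I(V;Y)$, as required. Finally, $\sum_j\lambda_j\le B\sum_{j\le d}1/j$, with equality when $\lambda_j=1/j$.
\end{proof}

\subsection{Applications of Proposition~\ref{prop:sparse}}

We can also measure what the distance-based inequality gains over the classical one. Define $\F_{\rm pack}(t)$ in the same way as $\F(t)$, but allow only uniform priors on finite sets whose points are more than $2t$ apart.

\begin{corollary}\label{cor:const}
For $s$-sparse vectors, as $s\to\infty$ and $d/s\to\infty$, at $t^2=\tau R$ with $\tau>0$ fixed,
\[
\F_{\rm pack}(t)\to[1-8\tau]_+\qquad\text{and}\qquad\F(t)\to[1-4\tau]_+ .
\]
Each of the following quantities equals $(c+o(1))\,s\log(d/s)$, with $c$ as shown.
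\begin{center}
\begin{tabular}{llc}
Method & Quantity & $c$\\ \hline
Packing Fano and Markov & $\sup_t t^2\F_{\rm pack}(t)$ & $1/16$\\
Distance-based Fano and Markov & $\sup_t t^2\F(t)$ & $1/8$\\
Neyman--Pearson form and Markov & $\sup_t t^2\N(t)$ & $1/2$\\
Best use of mutual information & $\D(\Theta_0)$ & $1/2$\\
Minimax risk & $\M(\Theta_0)$ & $2$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The limit of $\F$ is Proposition~\ref{prop:sparse}(a). For any prior, Lemma~\ref{lem:facts}(iii) gives $e^{-I(\pi)}\le p_t(\pi)+e^{-t^2/8}$. Therefore
\begin{equation}\label{eq:big}
\text{the bound~\eqref{eq:fano} can be positive only if }\ \log(1/p_t(\pi))>t^2/8 .
\end{equation}

Consider a packing with $K$ points and a positive bound, so that $\log K\to\infty$ by~\eqref{eq:big}. Fix $\epsilon\in(0,1)$ and let $t'^2=2(1-\epsilon)t^2$. If $n$ of the points lie in a ball of radius $t'$, averaging their pairwise squared distances gives $4t^2(1-1/n)\le2t'^2$. Thus $n\le1/\epsilon$, and
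\[
I(\pi)+\log2\ \ge\ (1-\F(t'))\log(\epsilon K).
\]
Letting $\epsilon\to0$ after the limit shows that $\limsup\F_{\rm pack}(t)\le[1-8\tau]_+$.

Conversely, take a maximal $2t$-packing of the vectors having exactly $s$ non-zero entries, each equal to $2\sqrt\tau\mu$. Two such vectors within distance $2t$ share at least $s/2$ support points. The fraction of vectors that close to a given one is at most $2^s(s/d)^{s/2}$. Hence $\log K\ge(1/2-o(1))sL$, while $I(\pi)\le\frac12\E\|V\|^2=4\tau sL$. This gives the matching lower bound.

The table follows by maximizing over $\tau$. Bounded ranges of $\tau$ are handled by monotonicity in $t$, so it remains to exclude large $\tau$. The least squares estimator over $\Theta_0$ has error at most $2\max_{|S|\le2s}\|Z_S\|$, whose fourth moment is $O(R^2)$. Thus $t^2\N(t)=O(R/\tau)$ uniformly in $\tau$, and $\F_{\rm pack}\le\F\le\N$.
\end{proof}

The constant $1/8$ carries over to the compressed sensing bound $c\,sd\log(d/s)/\|A\|_{\rm Fr}^2$ of~\cite{CD} and~\cite[Corollary 4]{DW}. The optimal prior in Appendix~\ref{app:sparse} is centered and isotropic, so $I(V;AV+Z)\le\|A\|_{\rm Fr}^2\,\E\|V\|^2/(2d)$. After rescaling this prior, Lemma~\ref{lem:fano} and Markov's inequality give $c=1/8-o(1)$ for every non-zero design. The identity design shows that they give no larger constant valid for all designs.

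\section{Conclusion}

For Gaussian estimation in squared Euclidean loss on star-shaped sets, the worst-case loss of the mutual information method is exactly a factor of four, and sparse vectors approach it. Two related constants remain undetermined. For convex sets, our results place the worst-case factor between $3\sqrt3/2$ and $4$. For Lemma~\ref{lem:fano} combined only with Markov's inequality, the factor is $16$ on sparse vectors, but we have not found its worst case over star-shaped sets.

\appendix

\section{Proof of Proposition~\ref{prop:general}(b)}\label{app:general}

Write $M=\M_u$, $\gamma=\epsilon/4$ and $\delta=\gamma^2$, so that $t^2=(1-1/u-4\gamma)M$. We will find a finitely supported prior $\pi$ such that
\begin{equation}\label{eq:goal}
\log(1/p_t(\pi))\ \ge\ (1+\delta)I(\pi)+\gamma M/2 .
\end{equation}
Throughout, ``large $M$'' refers to a threshold depending only on $(u,\epsilon)$.

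\paragraph{Localizing the prior.}
By~\eqref{eq:star}, every prior has $m(x)\le uM/x$ for $0<x\le u$. Start from a finitely supported prior with $m(u)\ge(1-\gamma)M$. Let $W=\sqrt\gamma V+Z'$, with $Z'$ an independent standard Gaussian vector. Let $i_w$ be the information function of the posterior given $W=w$. Signal-to-noise ratios add, so $\E i_W(x)=i(\gamma+x)-i(\gamma)$. Lemma~\ref{lem:facts}(i) gives
\begin{align*}
\E[i_W(u)-i_W(1)]&\ge i(u)-i(1+\gamma)\ge\tfrac12(u-1-\gamma)(1-\gamma)M\ge\tfrac12(u-1-u\gamma)M,\\
\E i_W(1)&\le\tfrac12m(\gamma)\le uM/(2\gamma).
\end{align*}
Hence some posterior $\nu$, with information function $i_\nu$ and $I_0=I(\nu)$, satisfies
\begin{equation}\label{eq:local}
i_\nu(u)\ \ge\ (1+\delta)I_0+\tfrac u2(1-1/u-2\gamma)M .
\end{equation}
In particular, $\delta I_0\le i_\nu(u)-i_\nu(1)\le u^2M/2$. Now let $V\sim\nu$. By~\eqref{eq:local} and Lemma~\ref{lem:facts}(ii), every $U$ with $\|U-V\|\le t$ satisfies
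\begin{equation}\label{eq:needinfo}
I(V;U)\ \ge\ (1+\delta)I_0+\gamma M .
\end{equation}

\paragraph{Passing to small balls.}
We use the duality between small-ball probabilities and fractional covers~\cite{MP,CFH}. Let $Q_0=\int P_v\,\nu(dv)$ and $J=\lceil\dkl{P_V}{Q_0}\rceil$. Then $\E J\le I_0+1$. Comparison with a geometric law gives
\begin{equation}\label{eq:geom}
H(J)\le1+\log(1+\E J),
\end{equation}
as for any non-negative integer-valued variable.

Let $A_j$ be the set of support points of $\nu$ at which $J=j$. For each non-empty $A_j$, let $\pi_j$ minimize $p_t$ among priors on $A_j$, and put $g_j=p_t(\pi_j)$. Note that $I(\pi_j)\le\max_{v\in A_j}\dkl{P_v}{Q_0}\le j$.

Balls of radius $t$ cut out finitely many subsets of $A_j$. By the minimax theorem for finite games, there is a distribution on centers that gives mass at least $g_j$ to the $t$-ball around every $v\in A_j$. Given $V\in A_j$, draw $U$ from this distribution, conditioned to lie within distance $t$ of $V$. Then
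\[
I(V;U)\le H(J)+I(V;U\mid J)\le1+\log(I_0+2)+\E\log(1/g_J).
\]
Combining this with~\eqref{eq:needinfo} and $I_0\le u^2M/(2\delta)$ gives, for large $M$,
\[
\E\big[\log(1/g_J)-(1+\delta)J\big]\ \ge\ \gamma M-3-\log(I_0+2)\ \ge\ \gamma M/2 .
\]
Thus one of the priors $\pi_j$ satisfies~\eqref{eq:goal}.

\paragraph{The two bounds.}
Put $c=\delta/(1+\delta)\ge\epsilon^2/17$. For large $M$, inequality~\eqref{eq:goal} gives $\F(t)\ge c$.

To bound $\N(t)$, let $Q=\int P_v\,\pi(dv)$, and let $\pi'$ be $\pi$ conditioned on the set where $\dkl{P_v}{Q}\le(1+\delta)I(\pi)$. This set has probability at least $c$ by Markov's inequality, so $p_t(\pi')\le p_t(\pi)/c$.

We control the information density $\imath_v=\log(dP_v/dQ)$ by the Gaussian Poincar\'e inequality, as in~\cite{PV}. Its gradient is $v-\widehat\theta_\pi(x)$, where $\widehat\theta_\pi$ is the posterior mean under $\pi$. The variance of $\imath_v$ under $P_v$, averaged over $v\sim\pi'$, is therefore at most $\M/c\le uM/c$. Set $h=(1+\delta)I(\pi)+\gamma M/4$. For $V\sim\pi'$ and any $\phi$ feasible for the pair $(\pi',Q)$, Chebyshev's inequality and~\eqref{eq:goal} give
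\[
\E\phi(V,X)\le\P(\imath_V(X)>h)+e^h p_t(\pi')
\le\frac{16u}{c\gamma^2M}+\frac{e^{-\gamma M/4}}{c}.
\]
This proves that $\N(t)\ge1-C/M$. \qed

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

All $o(\cdot)$ terms in this appendix are uniform over priors. For $S\subset\{1,\dots,d\}$, we write $v_S$ for the vector obtained from $v$ by setting the coordinates outside $S$ to zero.

\subsection{Lower bounds}

The lower bounds in (b) and (c) follow from~\eqref{eq:DJ} and Proposition~\ref{prop:general} with $u=1+1/\alpha$, since $(1-1/u)u^{-\alpha}=\kappa$ for this $u$.

For (a), suppose that $\tau<\kappa$. We use the prior of~\cite{DW}. Put
\[
y=\frac{\alpha}{1+\alpha},\qquad a=y\,(\tau/\kappa)^{1/\alpha},\qquad s'=\lfloor sa^{-q/2}\rfloor .
\]
Let $V=\sqrt a\,\mu\,\widetilde V$, where $\widetilde V$ is uniform on the vectors in $\{-1,0,1\}^d$ with $s'$ non-zero entries. Then $V\in\Theta_q$ and $I(\pi)\le\frac12\E\|V\|^2=as'L$.

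On the scale of $\widetilde V$, the squared radius is $t^2/(a\mu^2)=(1-y+o(1))s'$. A ball of this radius with positive probability has a center $b$ with $\|b\|^2\le4s'$. The set $E=\{j:|b_j|>1/L\}$ therefore has at most $4s'L^2$ elements. Each non-zero entry of $\widetilde V$ outside $E$ contributes at least $(1-1/L)^2$ to $\|\widetilde V-b\|^2$. So if $\widetilde V$ lies in the ball, at least $n=(y-o(1))s'$ of its non-zero entries lie in $E$. This event has probability at most $2^{s'}(4s'L^2/d)^n$. Hence $\log(1/p_t(\pi))\ge(y-o(1))s'L$, and
\[
\liminf\F(t)\ \ge\ 1-a/y\ =\ 1-(\tau/\kappa)^{1/\alpha}.
\]

\subsection{Two estimates valid for all priors}

Put $k=\lceil s\sqrt L\rceil$ and $\xi=L^{-1/4}$. Then $k/\xi=o(R)$, and eventually $s\le k\le d$. Let $S(v)$ index the $k$ coordinates of $v$ that are largest in absolute value, with ties broken by index. Define the asymmetric discrepancy
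\[
\Delta(v,w):=\tfrac12\|(v-w)_{S(v)}\|^2 .
\]

For $q>0$ and $v\in\Theta_q$, the coordinates outside $S(v)$ are at most $\mu(s/k)^{1/q}$ in absolute value, so their squares sum to at most $(s/k)^{2/q-1}R$. For $q=0$ they vanish. We may thus fix $\eta=o(1)$, with $\eta\ge L^{-1/2}$, such that
\begin{equation}\label{eq:tail}
\|v-v_{S(v)}\|^2\le\eta R\qquad\text{for all }v\in\Theta_q .
\end{equation}

The first estimate covers the sublevel sets of $\Delta$.

\begin{lemma}\label{lem:cover}
Fix $\beta>0$ with $\tau>\kappa\beta^{-\alpha}$. There is $\omega=o(R)$, with $\omega\ge0$, such that the following holds for large $s$ and $d/s$. For all $w\in\Theta_q$ and $x\ge0$, the set $\{v\in\Theta_q:\Delta(v,w)\le x\}$ is covered by at most $e^{\beta x+\omega}$ balls of radius $t$, whose centers are Borel functions of $w$. In particular, every prior satisfies
\begin{equation}\label{eq:cover}
\pi\{v:\Delta(v,w)\le x\}\le p_t(\pi)\,e^{\beta x+\omega}.
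\end{equation}
\end{lemma}

\begin{proof}
Choose $b\in(0,\beta)$ with $\tau>\kappa b^{-\alpha}$. Let $T=S(w)$ and $r=\sqrt{2x}+\sqrt{\eta R}$. Take $v\in\Theta_q$ with $\Delta(v,w)\le x$, and write $S=S(v)$. By~\eqref{eq:tail}, we have $\|(v-w_T)_S\|\le r$. In particular, $\|v_{S\setminus T}\|\le r$.

For $j\in S\setminus T$, put $y_j=\min\{1,bv_j^2/\mu^2\}$. Let $A$ index the $\lceil\sum_j y_j\rceil$ coordinates of $v$ in $S\setminus T$ that are largest in absolute value. Then
\[
|A|\le\ell:=br^2/\mu^2+1\qquad\text{and}\qquad\sum_{j\in A}v_j^2\ge\sum_{j\in S\setminus T}y_jv_j^2 .
\]
Let $B=A\cup(S\cap T)$. The definition of $\kappa$ gives $a[1-ba]_+\le\kappa b^{-\alpha}a^{q/2}$ for all $a\ge0$. Applying this with $a=v_j^2/\mu^2$ yields
\[
\|v-v_B\|^2\le\eta R+\sum_{j\in S\setminus T}v_j^2(1-y_j)\le(\eta+\kappa b^{-\alpha})R .
\]

The vector $v_B$ lies in the ball of radius $r$ around $w_{T\cap B}$ in $\R^B$, and $|B|\le k$. This ball has a $\sqrt{\eta R}$-net of size at most $(1+2r/\sqrt{\eta R})^k$, which we take to be a translate of a fixed net. Some net point is within squared distance $(2\eta+\kappa b^{-\alpha})R$ of $v$, and this is eventually at most $t^2$.

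It remains to count. There are at most $2^k$ choices for $S\cap T$. The number of choices for $A$ is at most
\[
\sum_{n\le\ell}\binom dn\le(d/s)^\ell(1+s/d)^d\le e^{\ell L+s}.
\]
The logarithm of the total number of centers is therefore at most
\[
\frac{br^2}{2}+L+s+k\log2+\frac{2kr}{\sqrt{\eta R}} .
\]
The last term is at most $(r^2+R)\,k/(R\sqrt\eta)=o(r^2+R)$. The three middle terms are $o(R)$; here we use $s\to\infty$. Finally, $r^2\le2(1+\sqrt\eta)x+(\eta+\sqrt\eta)R$. The total is at most $(b+o(1))x+o(R)$, uniformly in $x$ and $w$, and $b<\beta$.
\end{proof}

The second estimate shows that $\Delta$ controls likelihood ratios. Let
\[
\Lambda(v,w):=\frac{dP_w}{dP_v}(v+Z)=\exp\big(\langle w-v,Z\rangle-\tfrac12\|w-v\|^2\big).
\]
Averaging over the noise outside $S=S(v)$, and using $\langle a,z\rangle\le\xi\|a\|^2/2+\|z\|^2/(2\xi)$, gives
\begin{equation}\label{eq:lr}
\E[\Lambda(v,w)\mid Z_S]
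=e^{\langle w-v,Z_S\rangle-\Delta(v,w)}
\le\exp\Big(-(1-\xi)\Delta(v,w)+\frac{\|Z_S\|^2}{2\xi}\Big).
\end{equation}
Since $I(\pi)=-\E\log\int\Lambda(V,w)\,\pi(dw)$, Jensen's inequality conditional on $(V,Z_{S(V)})$ gives
\begin{equation}\label{eq:info}
I(\pi)\ \ge\ -\E\log\int e^{-(1-\xi)\Delta(V,w)}\,\pi(dw)-\frac{k}{2\xi}.
\end{equation}

\subsection{Upper bounds}

Fix an arbitrary prior $\pi$, and abbreviate $p=p_t(\pi)$ and $I=I(\pi)$. Note that $p>0$.

\paragraph{Part (a).}
Take $\beta\ge1$ with $\tau>\kappa\beta^{-\alpha}$, and put $c=(1-2\xi)/\beta$, which eventually lies in $(0,1)$. The left side of~\eqref{eq:cover} is at most one, so the bound remains true when its right side is raised to the power $c$. Hence, for every $w\in\Theta_q$,
\[
\int e^{-(1-\xi)\Delta(v,w)}\,\pi(dv)
\le\int_0^\infty e^{-(1-\xi)x}\big(pe^{\beta x+\omega}\big)^c\,dx
=\frac{p^ce^{c\omega}}{\xi}.
\]
By~\eqref{eq:info} and Jensen's inequality, $I\ge c\log(1/p)-o(R)$. If the Fano bound is positive, then $\log(1/p)>\tau R/8$ by~\eqref{eq:big}, and so $I\ge(1/\beta-o(1))\log(1/p)$. Thus $\limsup\F(t)\le1-1/\beta$. Let $\beta$ decrease to $\max\{1,(\kappa/\tau)^{1/\alpha}\}$.

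\paragraph{Part (b).}
Let $\tau>\kappa$, and choose $\beta<1$ with $\tau>\kappa\beta^{-\alpha}$. By~\eqref{eq:info} and Lemma~\ref{lem:facts}(iv), there is $W$ such that
\[
I(V;W)+(1-\xi)\bar x\le I+o(R),\qquad\text{where }\bar x=\E\Delta(V,W).
\]
Let $J=\lceil\Delta(V,W)\rceil$. In the cover that Lemma~\ref{lem:cover} provides for $(w,x)=(W,J)$, let $U_1$ be the first center within distance $t$ of $V$. It is determined by $W$, $J$ and its index in that cover. By~\eqref{eq:geom},
\begin{align*}
I(V;U_1)&\le I(V;W)+H(J)+\beta\,\E J+\omega\\
&\le I+o(R)-(1-\xi-\beta)\bar x+\log(\bar x+2)+2\ \le\ I+\omega',
\end{align*}
where $\omega'=o(R)$ is non-negative and does not depend on $\pi$.

We now remove the excess $\omega'$. If $m(1)\le t^2$, the posterior mean given $X$ already has information at most $I$ and mean squared error at most $t^2$. Otherwise, let $U_0$ be the posterior mean given $V/\sqrt2+Z$. By Lemma~\ref{lem:facts}(i) and~\eqref{eq:DJ},
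\[
I(V;U_0)\le i(1/2)\le I-t^2/4,\qquad \E\|U_0-V\|^2\le\M_{1/2}=O(R).
\]
Using an independent coin, let $U=U_0$ with probability $4\omega'/t^2=o(1)$, and $U=U_1$ otherwise. Mutual information is convex in the channel, so $I(V;U)\le I$. The mean squared error of $U$ is at most $t^2+o(R)$. Hence $\limsup\D/R\le\tau$ for every $\tau>\kappa$.

\paragraph{Part (c).}
Take $\tau>\kappa$ and $\beta<1$ as in part (b). We construct $\phi$ such that $\int\phi(v,x)\,\pi(dv)\le p$ for every $x$ and $\E\phi(V,X)=1-o(1)$. Such a function is feasible for every $Q$.

Let $\pi_x$ be the posterior given $X=x$, and let $f_x=d\pi_x/d\pi$. Define
\[
H_x=\{v:f_x(v)>R/p\},
\]
so that $\pi(H_x)\le p/R$. We claim that the part of the posterior outside $H_x$ is concentrated in a ball of radius $t$.

Let $V'$ be a second posterior draw, conditionally independent of $V$ given $X$. On the event $V\notin H_X$, its density satisfies
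\[
f_X(w)=f_X(V)\Lambda(V,w)\le(R/p)\,\Lambda(V,w).
\]
Also, $\P(\|Z_{S(V)}\|^2>2k)\le2/k$ by Chebyshev's inequality. Using~\eqref{eq:lr} and then~\eqref{eq:cover}, we obtain
\begin{align*}
\P\big(V\notin H_X,\ \Delta(V,V')>t^2/6\big)
&\le\frac2k+\frac{Re^{k/\xi}}{p}\iint_{\Delta(v,w)>t^2/6}e^{-(1-\xi)\Delta(v,w)}\,\pi(dv)\,\pi(dw)\\
&\le\frac2k+Re^{k/\xi+\omega}\int_{t^2/6}^\infty e^{-(1-\xi-\beta)x}\,dx\ =\ o(1).
\end{align*}
The same bound holds with $V$ and $V'$ interchanged. By~\eqref{eq:tail},
\[
\|V-V'\|^2\le2\Delta(V,V')+2\Delta(V',V)+4\eta R,
\]
and eventually $4\eta R\le t^2/3$. It follows that $\E\,\varepsilon(X)=o(1)$, where
\[
\varepsilon(x):=\P\big(V\notin H_x,\ V'\notin H_x,\ \|V-V'\|>t\ \big|\ X=x\big).
\]

Write $a(x)=\pi_x(H_x^c)$, and define
\[
\psi(v,x)=
\begin{cases}
1,& v\in H_x,\\[2pt]
\pi_x\{w\notin H_x:\|w-v\|\le t\}/a(x),& v\notin H_x,
\end{cases}
\]
where ratios with denominator $a(x)=0$ are read as zero. By Fubini's theorem and the definition of $p$,
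\[
\int\psi(v,x)\,\pi(dv)\le p/R+p .
\]
Since $\varepsilon(x)\le a(x)^2$, we also have
\[
\E[1-\psi(V,X)\mid X=x]=\varepsilon(x)/a(x)\le\sqrt{\varepsilon(x)} .
\]
Thus $\phi=\psi/(1+1/R)$ has both required properties, and $\N(t)\to0$. \qed

\end{document}
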